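# Random designs, potentials and operator monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=\sum_{i=1}^nX_iX_i^\top$, where $n\ge2$ and the $X_i$ are drawn independently from a distribution $\mu$ on $\mathbb R^d$. We determine the trace criteria for which choosing $\mu$ is a convex problem at the actual sample size. For $\varphi$ continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, the functional $\mathsf E\,\mathrm{Tr}\,\varphi(M_n)$ is concave in $\mu$ in every dimension if and only if $-\varphi'$ is operator monotone. The same condition is necessary and sufficient for stratification never to hurt, for symmetrisation never to hurt, and for the equivalence theorem with costs to hold. In Kiefer's family with an isotropic prior, concavity holds exactly for $p\ge0$, in each dimension $d\ge2$. It also holds for the logarithms of all simplicial variances. Consequently, for a given value of $\mathsf E\|X\|^2$, the uniform distribution on a sphere maximises all these concave functionals at once, for every $n$.

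**Keywords** random design; equivalence theorem; generalised variance; potential; Mahalanobis distance; Löwner's theorem; stratified sampling

**MSC** 62K05, 62H10, 47A63, 60B20

## 1. Introduction

A sample $X_1,\dots,X_n$ in $\mathbb R^d$ is often judged by a concave function $\phi$ of the matrix $M_n=\sum_iX_iX_i^\top$. Depending on the context, $\phi(M_n)$ measures scatter or the information in a regression experiment. The classical theory of optimal design [12, 13] replaces $M_n$ by its expectation under a measure $\mu$. The criterion is then concave in $\mu$, which gives an equivalence theorem and allows reduction by symmetry.

When the points really are drawn at random, and $n$ is not large compared with $d$, the matrix $M_n$ is far from its expectation. The relevant quantity is then
$$\Phi_n(\mu)=\mathsf E_\mu\{\phi(M_n)\}.$$
This is a polynomial of degree $n$ in $\mu$, and it need not inherit concavity from $\phi$.

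Pronzato, Wynn and Zhigljavsky [18, 19] studied criteria for which this difficulty does not arise. Their simplicial variances are multiples of the elementary symmetric functions $e_k$ of the eigenvalues of a covariance matrix. Up to a known factor, each equals the expectation of its empirical version; see also [17] for $k=d$. From the logarithms of these variances they derived Mahalanobis distances and a distance between distributions. All these objects depend on the first two moments only. Once the logarithm is placed *inside* the expectation, as the information in a sample requires, the functional depends on much more than two moments and their identity no longer applies.

The main idea of this paper is to measure the interaction of two sample points in the simplicial Mahalanobis metric defined by the other $n-2$ points. For $\ln e_k$ this interaction is minus a positive definite kernel. This leads to the following results, valid for every $n\ge2$.

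- The functional $\mathsf E_\mu\ln e_k(A+M_n)$ is concave in $\mu$ for every $k$ and every non-negative definite $A$ (Theorem 1).
- For trace criteria $\mathrm{Tr}\,\varphi(M)$, with $\varphi$ continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, the convex theory of design survives randomisation in all dimensions *if and only if* $-\varphi'$ is operator monotone (Theorem 2, the main result).
- With an isotropic prior, $D$-optimality is the exact boundary within Kiefer's family, in each dimension $d\ge2$ (Corollary 1).
- Among all distributions with a given value of $\mathsf E\|X\|^2$, the uniform one on a sphere is optimal for all these concave criteria (Theorem 5).

Several earlier results are related. For $n=2$ and unit vectors, concavity for the von Neumann and Tsallis entropies amounts to a theorem of Briët and Harremoës [6] on pure quantum states. For $n=d$ and $0<s\le1$, log-concavity of $\mathsf E_\mu(\det M_d)^s$ follows from [1, 5]. Dughmi, Roughgarden and Yan [8] proved concavity of the expected rank of a Poisson sample. Optimal random designs for quantisation are studied in [20].

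Operator monotonicity of $-\varphi'$ is known to imply submodularity of $\mathrm{Tr}\,\varphi$ [2, 9]. That property concerns the sign of the interaction between two points, whereas we need its definiteness as a kernel. The reduction of a trace function to log-determinants is used there and in [23]. Passing from two-point kernels to concavity is a standard step [4, 21].

Two limits should be stated. The characterisation concerns all dimensions together, and we do not identify the full class of concave criteria in a fixed dimension. Nor do we decide whether the sphere minimises $\mathsf E\,\mathrm{Tr}(M_n^{-1})$, the minimax risk of least squares studied in [16]. Corollary 1 shows that the ridge version of this risk is not convex in $\mu$.

Section 2 contains the concavity results and their converses. Section 3 treats optimal random designs and a distance between distributions. Section 4 gives three examples. Auxiliary lemmas are in the Appendix.

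## 2. Concavity of expected criteria

### 2.1. Notation

- Throughout, $d\ge2$ and $n\ge2$.
- $\mathscr M$ is the set of probability measures on $\mathbb R^d$ with finite second moment.
- $A\succeq0$ and $A\succ0$ mean that the symmetric matrix $A$ is non-negative definite and positive definite, respectively.
- $\mathrm{Tr}\,\varphi(M)=\sum_j\varphi(\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $M$.
- $e_k(M)$ is the sum of the $k\times k$ principal minors of $M$. The simplicial $k$-variance of [18, 19] is $(k+1)e_k/k!$, and $e_d=\det$.
- For $B\succ0$, $S_k(B)=\nabla\ln e_k(B)\succ0$ is the matrix of the $k$-simplicial Mahalanobis distance of [19]. In particular, $S_d(B)=B^{-1}$.
- $\mu_0\simeq\mu_1$ means that $XX^\top$ has the same law under $\mu_0$ and $\mu_1$. No criterion based on $M_n$ can separate such measures.
- $\mathscr L$ is the set of $C^2$ functions $\varphi$ on $(0,\infty)$ such that $-\varphi'$ is operator monotone. That is, $B\succeq C\succ0$ implies $\varphi'(B)\preceq\varphi'(C)$ for matrices of any size. We set $\varphi(0)=\varphi(0+)\in[-\infty,\infty)$.

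The class $\mathscr L$ contains $\ln(a+x)$ for $a\ge0$, the powers $x^p$ for $0<p\le1$, the entropy $-x\ln x$, and $-x^p$ for $1\le p\le2$.

### 2.2. Potentials and two-point energies

Let $F$ be a continuous symmetric function of $n$ points of $\mathbb R^d$, with $|F|\le C(1+\sum_i\|x_i\|^2)$. Put
$$\Phi[\mu_1,\dots,\mu_n]=\int F\,\mathrm d\mu_1\cdots\mathrm d\mu_n,\qquad \Phi_n(\mu)=\Phi[\mu,\dots,\mu].$$
Except in Section 3.3, $F=\phi(\sum_ix_ix_i^\top)$ for a criterion $\phi$. We use the same notation for other $F$ whenever the integrals exist in $[-\infty,\infty)$.

As in [19], the *potential* of $\mu$ is $P_\mu(x)=\mathsf E_\mu F(x,X_2,\dots,X_n)$. Additive constants in $P_\mu$ play no role. For $z=(x_3,\dots,x_n)$ and $\eta=\mu_1-\mu_0$, define the *energy*
$$\mathscr E_z(\eta)=-\iint F(x,y,z)\,\eta(\mathrm dx)\,\eta(\mathrm dy).$$

Let $\mu_\alpha=\mu_0+\alpha\eta$ and $Z=(X_3,\dots,X_n)$. The second derivative of the polynomial $\alpha\mapsto\Phi_n(\mu_\alpha)$ is $-n(n-1)\mathsf E_{\mu_\alpha}\mathscr E_Z(\eta)$. Taylor's formula gives
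$$\Phi_n(\mu_1)=\Phi_n(\mu_0)+n\int P_{\mu_0}\,\mathrm d\eta-n(n-1)\int_0^1(1-\alpha)\,\mathsf E_{\mu_\alpha}\{\mathscr E_Z(\eta)\}\,\mathrm d\alpha.\tag{1}$$

**Proposition 1.** *Suppose that $\mathscr E_z(\mu_1-\mu_0)\ge0$ for all $z$ and all $\mu_0,\mu_1\in\mathscr M$. Then $\Phi_n$ is concave on $\mathscr M$, and*
$$\Phi[\mu_1,\dots,\mu_n]\ \ge\ \Phi_n\Big(\frac{\mu_1+\dots+\mu_n}{n}\Big)\qquad\text{for all }\mu_1,\dots,\mu_n\in\mathscr M.\tag{2}$$

Inequality (2) says that drawing one point from each of $n$ strata is at least as good as drawing $n$ points from the pooled population. The averaging argument below goes back to Hoeffding [11].

*Proof.* Concavity follows from the sign of the second derivative. With $m=(\mu_1+\mu_2)/2$,
$$\Phi[\mu_1,\mu_2,\mu_3,\dots]-\Phi[m,m,\mu_3,\dots]=\tfrac14\int\mathscr E_z(\mu_1-\mu_2)\,\mathrm d\mu_3\cdots\mathrm d\mu_n\ge0.$$
So averaging two arguments never increases $\Phi$.

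For a doubly stochastic matrix $D$, let $G(D)=\Phi[\sum_jD_{1j}\mu_j,\dots,\sum_jD_{nj}\mu_j]$. Among the minimisers of this polynomial, choose one of least Frobenius norm. If two of its rows differed, averaging them would give a minimiser of smaller norm. Hence all its entries equal $1/n$. Comparing with $D=I_n$ gives (2). ∎

### 2.3. Empirical simplicial variances

**Theorem 1.** *Let $\phi(M)=\ln e_k(A+M)$, with $A\succeq0$ and $1\le k\le d$. Then $\Phi_n:\mathscr M\to[-\infty,\infty)$ is concave and satisfies (2). If $A\succ0$ and $k\ge2$, it is strictly concave on every segment with endpoints $\mu_0\not\simeq\mu_1$.*

*Proof.* Assume first that $A\succ0$. Fix $z$ and put $B=A+\sum_{i\ge3}x_ix_i^\top$. On symmetric matrices consider the bilinear form
$$\langle H,H'\rangle_B=-D^2\ln e_k(B)[H,H'].$$
By Lemma 2 it is non-negative definite, and it is an inner product when $k\ge2$. Write
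$$g(x)=x^\top S_k(B)\,x,\qquad h(x,y)=\langle xx^\top,yy^\top\rangle_B.$$

A minor is an affine function along any rank-one direction. Therefore, for some $c(x,y)$,
$$\frac{e_k(B+s\,xx^\top+t\,yy^\top)}{e_k(B)}=1+s\,g(x)+t\,g(y)+st\,c(x,y).\tag{3}$$
The mixed derivative of the logarithm at $s=t=0$ gives $c(x,y)=g(x)g(y)-h(x,y)$. For $y=x$ the left side of (3) is affine in $s+t$. Thus $c(x,x)=0$, that is, $h(x,x)=g(x)^2$.

Define $U(x)=xx^\top/(1+g(x))$, so that $\|U(x)\|_B=g(x)/(1+g(x))<1$. Taking $s=t=1$ in (3), we obtain
$$F(x,y,z)=\ln e_k(B)+\ln(1+g(x))+\ln(1+g(y))+\ln\big(1-\langle U(x),U(y)\rangle_B\big).$$
The first three terms do not contribute to the energy, because $\eta$ has total mass zero. Also $-\ln(1-\|U\|_B^2)\le\ln(1+g)$ is integrable. Lemma 3, applied after factoring out the null space of the form, gives
$$\mathscr E_z(\eta)=\sum_{m\ge1}\frac1m\Big\|\int U(x)^{\otimes m}\,\eta(\mathrm dx)\Big\|_B^2\ \ge0.\tag{4}$$
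Proposition 1 now applies.

If $k\ge2$ and (4) vanishes, then $U(X)$ has the same law under $\mu_0$ and $\mu_1$, by Lemma 3. Since $xx^\top=U(x)/(1-\|U(x)\|_B)$, this means $\mu_0\simeq\mu_1$. Strict concavity follows.

For singular $A$, apply the result to $A+aI_d$ and let $a\downarrow0$, using monotone convergence. ∎

For $A\succ0$, formula (3) shows that the potential is, up to a constant,
$$P_\mu(x)=\mathsf E_\mu\ln\big[1+x^\top S_k(A+M_{n-1})\,x\big].\tag{5}$$
The quadratic form here is the simplicial Mahalanobis distance of $x$ from the origin, in the metric computed from the other $n-1$ observations.

### 2.4. Characterisation of the concave trace criteria

**Theorem 2.** *Fix $n\ge2$. Let $\varphi$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and let $\phi(M)=\mathrm{Tr}\,\varphi(M)$. The following statements are equivalent, where (ii)–(v) are required in every dimension and for all finitely supported probability measures.*

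*(i) $-\varphi'$ is operator monotone on $(0,\infty)$.*

*(ii) (Concavity.) $\Phi_n$ is concave.*

*(iii) (Stratification.) Inequality (2) holds.*

*(iv) (Symmetrisation.) $\Phi_n\big((\mu+T\mu)/2\big)\ge\Phi_n(\mu)$ for every orthogonal map $T$, where $T\mu$ is the image of $\mu$.*

*(v) (Equivalence theorem.) Let $\mathscr X$ be a finite set and $c:\mathscr X\to\mathbb R$ a cost. If $\mu$ is supported on the maximisers of $P_\mu-c$ in $\mathscr X$, then $\mu$ maximises $\mu'\mapsto\Phi_n(\mu')-n\int c\,\mathrm d\mu'$ over probability measures on $\mathscr X$.*

*Moreover, let $\varphi\in\mathscr L$, with $\varphi(0)=-\infty$ allowed, and let $A\succeq0$. Then $\mu\mapsto\mathsf E_\mu\mathrm{Tr}\,\varphi(A+M_n)$ is concave and satisfies (2) on all of $\mathscr M$. If $\varphi(0)$ is finite and $\varphi$ is not a polynomial, concavity is strict between any $\mu_0\not\simeq\mu_1$ at which the functional is finite.*

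*Proof. Sufficiency.* Let $\varphi\in\mathscr L$ and use its representation (10) in Lemma 1. Take independent $X_i\sim\mu_i$, and put
$$m=\mathrm{Tr}A+\sum_i\mathsf E\|X_i\|^2.$$
The integrand in (10) is non-positive, so Tonelli's theorem gives
$$\begin{aligned}\mathsf E\,\mathrm{Tr}\,\varphi(A+M_n)={}&c_0d+c_1m-c_2\,\mathsf E\,\mathrm{Tr}[(A+M_n)^2]\\&+\int\Big\{\mathsf E\ln\det(tI_d+A+M_n)-d\ln(1+t)-\frac{m-d}{1+t}\Big\}\,\nu(\mathrm dt).\end{aligned}\tag{6}$$
The term in $c_2$ is omitted when $c_2=0$.

The number $m$ is an affine function of the average of the $\mu_i$. By Theorem 1 with $k=d$, each expression in braces is therefore concave when all $\mu_i=\mu$, and satisfies (2).

For the quadratic term, write $C_i=\mathsf EX_iX_i^\top$. Then
$$\mathsf E\,\mathrm{Tr}[(A+M_n)^2]=\Big\|A+\sum_iC_i\Big\|_F^2+\sum_i\mathsf E\|X_i\|^4-\sum_i\|C_i\|_F^2.\tag{7}$$
When all $\mu_i=\mu$, so that all $C_i=C$, this is an affine function of $\mu$ plus $n(n-1)\|C\|_F^2$, and so is convex. Replacing every $\mu_i$ by their average does not decrease (7), by convexity of $\|\cdot\|_F^2$. This proves concavity and (2) on $\mathscr M$.

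If $\varphi(0)$ is finite then $\nu(\{0\})=0$. If $\varphi$ is not a polynomial then $\nu\ne0$. In that case strictness follows from Theorem 1.

Thus (i) implies (ii) and (iii). Statement (iv) follows from (ii), because $\Phi_n(T\mu)=\Phi_n(\mu)$. Statement (v) follows from the tangent inequality
$$\Phi_n(\mu')\le\Phi_n(\mu)+n\int P_\mu\,\mathrm d(\mu'-\mu).$$

*Necessity.* Suppose that (i) fails. Let
$$\Lambda(u,v)=\frac{\varphi'(u)-\varphi'(v)}{u-v},\qquad\Lambda(u,u)=\varphi''(u).$$
By Lemma 1 there are $u_1,\dots,u_r>0$ and real $w_1,\dots,w_r$ such that
$$\sum_{i,j}w_iw_j\,u_iu_j\,\Lambda(u_i,u_j)>0.\tag{8}$$

Put $K(x,y)=\mathrm{Tr}\,\varphi(xx^\top+yy^\top)$. Suppose that $\|x\|^2=u$, $\|y\|^2=v$ and $x^\top y=\varepsilon\sqrt{uv}$. Then
$$K(x,y)=(d-2)\varphi(0)+\varphi(u)+\varphi(v)+\kappa(u,v,\varepsilon),$$
where
$$\kappa=\varphi(\lambda_+)+\varphi(\lambda_-)-\varphi(u)-\varphi(v),\qquad\lambda_\pm=\tfrac12\Big(u+v\pm\sqrt{(u-v)^2+4\varepsilon^2uv}\Big).$$
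For $u>v$ we have $\lambda_+-u=v-\lambda_-=\varepsilon^2uv/(u-v)+O(\varepsilon^4)$. For $u=v$ we have $\lambda_\pm=u(1\pm|\varepsilon|)$. In both cases
$$\kappa(u,v,\varepsilon)=\varepsilon^2uv\,\Lambda(u,v)+o(\varepsilon^2).$$
By (8), we can fix $\varepsilon\in(0,1)$ such that $\sum_{i,j}w_iw_j\,\kappa(u_i,u_j,\varepsilon)>0$.

In dimension $d=2(rN+1)$, choose an orthonormal basis $b^\pm,f^\pm_{il}$, with $i\le r$ and $l\le N$. Set
$$x^\pm_{il}=\sqrt{u_i}\,\big(\sqrt\varepsilon\,b^\pm+\sqrt{1-\varepsilon}\,f^\pm_{il}\big),\qquad\eta=\sum_{i,l}\frac{w_i}N\big(\delta_{x^+_{il}}-\delta_{x^-_{il}}\big).$$
Distinct points with the same superscript make an angle with cosine $\varepsilon$. Points with opposite superscripts are orthogonal, and $\kappa(u,v,0)=0$. Since $\eta$ has mass zero,
$$\iint K\,\mathrm d\eta\,\mathrm d\eta=2\sum_{i,j}w_iw_j\,\kappa(u_i,u_j,\varepsilon)+\frac2N\sum_iw_i^2\big[\kappa(u_i,u_i,1)-\kappa(u_i,u_i,\varepsilon)\big].$$
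This is positive for large $N$. Lemma 4 then provides measures $\bar\mu$ and $\mu_\pm$ that violate (ii), (iii) and (v).

Finally, the orthogonal map $T$ that exchanges the superscripts satisfies $T\mu_+=\mu_-$. Hence $\Phi_n(\mu_+)=\Phi_n(\mu_-)>\Phi_n(\bar\mu)$, and (iv) fails too. ∎

### 2.5. Bounded criteria and Kiefer's family

The construction above uses a large dimension. For bounded criteria, two dimensions suffice.

**Theorem 3.** *Let $\varphi$ be continuous and non-constant on $[0,\infty)$, with a finite limit at infinity, and let $\phi(M)=\mathrm{Tr}\,\varphi(M)$. Then properties (ii), (iii) and (v) fail for every $n\ge2$ and in every dimension $d\ge2$.*

*Proof.* Choose $\lambda_1,\lambda_2>0$ with $\varphi(\lambda_1)\ne\varphi(\lambda_2)$. Choose $\tau,\xi_1,\xi_2>0$ with $\lambda_i=\tau^2\xi_i^2/(1+\xi_i^2)$. In a coordinate plane, take
$$x_1=(R\xi_1,0),\qquad x_2=(R\xi_2,0),\qquad x_3=(R,\tau).$$
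As $R\to\infty$, the largest eigenvalue of $x_ix_i^\top+x_jx_j^\top$ tends to infinity. The second eigenvalue is zero if $i=j$ or $\{i,j\}=\{1,2\}$. For the pair $\{i,3\}$ with $i\le2$, the two eigenvalues have sum $R^2(1+\xi_i^2)+\tau^2$ and product $R^2\xi_i^2\tau^2$, so the second tends to $\lambda_i$.

For $\eta=w\delta_{x_1}-(w+1)\delta_{x_2}+\delta_{x_3}$, it follows that
$$\iint K\,\mathrm d\eta\,\mathrm d\eta\ \longrightarrow\ 2w\,[\varphi(\lambda_1)-\varphi(\lambda_2)]-2\,[\varphi(\lambda_2)-\varphi(0)].$$
The limit is positive for a suitable real $w$, and Lemma 4 applies for large $R$. ∎

**Corollary 1.** *Fix $a>0$, $n\ge2$ and $d\ge2$. For $p\le1$, let $\phi_p(M)=p^{-1}\mathrm{Tr}[(aI_d+M)^p]$, with $\phi_0(M)=\ln\det(aI_d+M)$. Then $\mathsf E_\mu\phi_p(M_n)$ is concave in $\mu$ if and only if $p\ge0$.*

*Proof.* For $0\le p\le1$ the function $-(a+x)^{p-1}$ is operator monotone, so Theorem 2 applies. For $p<0$ use Theorem 3. ∎

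Every $\phi_p$ is concave in $M$, and the classical theory treats them all alike. Randomisation separates $D$-optimality ($p=0$) from $A$-optimality ($p=-1$).

## 3. Optimal random designs

### 3.1. A finite-sample equivalence theorem

**Theorem 4.** *Let $\mathscr X\subset\mathbb R^d$ be compact and non-empty. Let $\phi$ be one of the following criteria:*

- *$\ln e_k(A+M)$, with $A\succ0$ and $k\ge2$;*
- *$\mathrm{Tr}\,\varphi(A+M)$, with $A\succeq0$ and $\varphi\in\mathscr L$ finite at zero and not a polynomial.*

*Then $\Phi_n$ has a maximiser $\mu^*$ among probability measures on $\mathscr X$, unique up to $\simeq$. For every probability measure $\mu$ on $\mathscr X$,*
$$\Phi_n(\mu^*)-\Phi_n(\mu)\ \le\ n\Big\{\max_{x\in\mathscr X}P_\mu(x)-\int P_\mu\,\mathrm d\mu\Big\},\tag{9}$$
*and $\mu$ is optimal if and only if the right side vanishes.*

*Proof.* The function $F$ is continuous on $\mathscr X^n$, so $\Phi_n$ is weakly continuous and attains its maximum. Uniqueness follows from strict concavity, and (9) from the tangent inequality.

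If $\mu$ is optimal, its derivative in the direction of $\delta_x$ is non-positive for each $x\in\mathscr X$. That derivative is $n\{P_\mu(x)-\int P_\mu\,\mathrm d\mu\}$, so the right side of (9) vanishes. ∎

For Bayesian $D$-optimality, (5) gives the following form of the Kiefer–Wolfowitz theorem. A sampling distribution maximises the expected information in $n$ observations if and only if it is supported where the expected logarithm of the predictive variance, after $n-1$ observations, is largest.

### 3.2. The most favourable distribution

Let $\sigma_r$ be the uniform distribution on the sphere of radius $r>0$ centred at the origin.

**Theorem 5.** *Let $\phi(M)=\mathrm{Tr}\,\varphi(M)$ with $\varphi\in\mathscr L$, or $\phi(M)=\ln e_k(aI_d+M)$ with $a\ge0$. For every $\mu$ with $\mathsf E_\mu\|X\|^2=r^2$,*
$$\Phi_n(\mu)\le\Phi_n(\sigma_r).$$
*Equality forces $\mu\simeq\sigma_r$ in each of the following cases:*

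*(a) $\phi=\mathrm{Tr}\,\varphi$, with $\varphi(0)$ finite and $\varphi$ not a polynomial;*

*(b) $\phi=\ln e_k(aI_d+\cdot)$, with $a>0$ and $k\ge2$;*

*(c) $\phi=\ln\det$ and $n\ge d+2$.*

*Proof.* Start with $\ln e_k(aI_d+M)$ for $a>0$. Let $\bar\mu$ be the average of $T\mu$ over the orthogonal group. The potential $P_{\bar\mu}$ is radial, so it has the same integral under $\mu$ and $\bar\mu$. By (1) and (4), with $\mu_0=\bar\mu$ and $\mu_1=\mu$, we get $\Phi_n(\mu)\le\Phi_n(\bar\mu)$. For $k\ge2$ the inequality is strict unless $\mu\simeq\bar\mu$.

Under $\bar\mu$ we can write $X_i=R_i\Theta_i$, with $\Theta_i\sim\sigma_1$ independent of $R_i\ge0$. Given the directions, $M_n$ has conditional mean $r^2\sum_i\Theta_i\Theta_i^\top$. Jensen's inequality and Lemma 2 give $\Phi_n(\bar\mu)\le\Phi_n(\sigma_r)$. For $k\ge2$, equality requires $\mathrm{Tr}M_n=\sum_iR_i^2$ to be constant, and hence $\bar\mu=\sigma_r$. This proves the inequality for $a>0$, and (b).

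The inequality for $a=0$ follows by monotone convergence. For trace criteria use (6). By (7), with $C=\mathsf E_\mu XX^\top$,
$$\mathsf E_\mu\mathrm{Tr}(M_n^2)=n\,\mathsf E_\mu\|X\|^4+n(n-1)\|C\|_F^2\ \ge\ nr^4+n(n-1)r^4/d,$$
with equality for $\sigma_r$. So $\sigma_r$ maximises every term in (6). This gives the inequality, and (a) follows from (b).

For (c), note that $\Phi_n(\sigma_r)\ge\Phi_d(\sigma_r)>-\infty$. Indeed, by Gram–Schmidt, $\det\sum_{i\le d}\Theta_i\Theta_i^\top$ is a product of beta variables. Equality therefore means $\Phi_n(\mu)=\Phi_n(\bar\mu)=\Phi_n(\sigma_r)$, with all three finite. The Jensen step again gives $\bar\mu=\sigma_r$.

In addition, the remainder in (1) for $\ln\det(aI_d+\cdot)$ tends to zero as $a\downarrow0$. For $\alpha<1$, the matrix $M_{n-2}$ is positive definite with positive probability under $\mu_\alpha$, because $\mu_\alpha\ge(1-\alpha)\sigma_r$ and $n-2\ge d$. The series (4) is lower semicontinuous in $B\succ0$, so Fatou's lemma shows that it vanishes for some $B\succ0$. Hence $\mu\simeq\sigma_r$. ∎

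One distribution thus maximises the expected log-determinant, the expected sum of the singular values of the data matrix, and the expected spectral entropy $-\mathrm{Tr}(M_n\ln M_n)$. The population versions of these criteria cannot distinguish $\sigma_r$ from any other measure with the same second-moment matrix.

Applying the theorem to $C^{-1/2}X$ gives a sharp distribution-free bound on the bias of the empirical log-determinant.

**Corollary 2.** *If $n\ge d$, $\mu\in\mathscr M$ and $C=\mathsf E_\mu XX^\top\succ0$, then*
$$\mathsf E_\mu\ln\det(M_n/n)-\ln\det C\ \le\ \mathsf E\ln\det\Big(\frac dn\sum_{i=1}^n\Theta_i\Theta_i^\top\Big),$$
*where the $\Theta_i\sim\sigma_1$ are independent. Equality holds when $C^{-1/2}X\sim\sigma_{\sqrt d}$.*

### 3.3. A finite-sample simplicial distance between two distributions

Centring removes the sign ambiguity in $\simeq$. Let $W_n=\sum_i(X_i-\bar X_n)(X_i-\bar X_n)^\top$, where $\bar X_n$ is the sample mean. For $A\succ0$, put
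$$\Gamma(\mu)=\mathsf E_\mu\ln e_k(A+W_n).$$
Up to a constant, its potential is
$$Q_\mu(x)=\mathsf E_\mu\ln\Big[1+\tfrac{n-1}n\,(x-\bar X_{n-1})^\top S_k(A+W_{n-1})\,(x-\bar X_{n-1})\Big].$$
The associated Jeffreys–Bregman divergence is
$$\Delta_{k,n}(\mu_0,\mu_1)=\frac n2\int(Q_{\mu_0}-Q_{\mu_1})\,\mathrm d(\mu_1-\mu_0).$$
This is the finite-sample counterpart of the simplicial distance $\Delta_k$ of [19], which depends only on means and covariances.

**Theorem 6.** *For $A\succ0$, $n\ge2$ and $1\le k\le d$, the functional $\Gamma$ is strictly concave on $\mathscr M$. Hence $\Delta_{k,n}(\mu_0,\mu_1)>0$ for all distinct $\mu_0,\mu_1\in\mathscr M$.*

*Proof.* Fix $x_3,\dots,x_n$. Put the origin at their mean, and let $B=A+\sum_{i\ge3}x_ix_i^\top$. For $n=2$, take any origin and $B=A$. Let $p=(x-y)/\sqrt2$ and $q=(x+y)/\sqrt2$, where $x$ and $y$ are the two remaining points. Then
$$A+W_n=B+pp^\top+(1-2/n)\,qq^\top.$$
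Since $pp^\top+qq^\top=xx^\top+yy^\top$, formula (3) gives $c(p,q)=c(x,y)$. With $\theta=1-1/n$, it then gives
$$\frac{e_k(A+W_n)}{e_k(B)}=(1+\theta g(x))(1+\theta g(y))-\tilde h(x,y),$$
where
$$\tilde h(x,y)=\frac{g(x)g(y)}{n^2}+\frac2n\,x^\top S_k(B)\,y+\Big(1-\frac2n\Big)h(x,y).$$

Define
$$\tilde U(x)=\frac{1}{1+\theta g(x)}\Big(\frac{g(x)}n,\ \sqrt{\tfrac2n}\,S_k(B)^{1/2}x,\ \sqrt{1-\tfrac2n}\;xx^\top\Big),$$
using $\langle\cdot,\cdot\rangle_B$ on the last component. Up to terms that depend on at most one of $x$ and $y$, the function $\ln e_k(A+W_n)$ equals $\ln(1-\langle\tilde U(x),\tilde U(y)\rangle)$.

Since $\tilde h(x,x)=\theta^2g(x)^2+2g(x)/n$ and $\theta\ge1/n$, we have $1-\|\tilde U\|^2\ge(1+\theta g)^{-2}$. So Lemma 3 applies. The map $\tilde U$ is injective: its first component determines $g(x)$, and the second then determines $x$. Thus $\mathscr E_z(\mu_1-\mu_0)>0$ for every $z$ whenever $\mu_0\neq\mu_1$.

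Finally, $2\Delta_{k,n}$ is the derivative of $\Gamma(\mu_\alpha)$ at $\alpha=0$ minus its derivative at $\alpha=1$. It is therefore positive. ∎

## 4. Examples

### 4.1. Stratification can increase the average variance

Take $d=n=2$, a standard normal prior and unit noise variance. The sum of the posterior variances of the two regression coefficients is
$$\mathrm{Tr}\big[(I_2+xx^\top+yy^\top)^{-1}\big]=\frac{2+\|x\|^2+\|y\|^2}{1+\|x\|^2+\|y\|^2+\det(x,y)^2}.$$
Let the first stratum be uniform on $(20,0)$ and $(20,4)$, and let the second be the single point $(2,0)$.

One draw from each stratum gives an expected value of $0.936$. Two independent draws from the pooled population, with weights $1/4,1/4,1/2$, give $0.885$. By Theorem 1, no such reversal can occur for the logarithm of the determinant of the posterior covariance matrix.

### 4.2. Two responses per observation

The restriction to rank-one contributions is essential. Let $\varphi\in\mathscr L$ be finite at zero and not a polynomial, and put $f=\mathrm{Tr}\,\varphi$ on $2\times2$ matrices. Suppose that $\mathsf Ef(Y_1+Y_2)$ were concave in the common law of two independent positive definite matrices $Y_1,Y_2$.

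Then $\iint f(Y+Y')\,\eta(\mathrm dY)\,\eta(\mathrm dY')\le0$ for every finitely supported $\eta$ of mass zero. Taking finite differences for $\eta$ gives $\mathscr D^2f\le0$, where $\mathscr D=\partial_{11}\partial_{22}-\frac14\partial_{12}^2$.

Direct differentiation gives $\mathscr D\det^s=s(s+\frac12)\det^{s-1}$, and so $\mathscr D^2\ln\det=\frac14\det^{-2}$. By (10),
$$\mathscr D^2f(M)=\frac14\int\det(tI_2+M)^{-2}\,\nu(\mathrm dt)>0,$$
a contradiction.

### 4.3. Trigonometric regression and maximum entropy sampling

Consider trigonometric regression of order $m$, with
$$x(t)=(1,\cos t,\sin t,\dots,\cos mt,\sin mt)^\top,\qquad\phi(M)=\ln\det(aI+M),\quad a>0.$$
All equispaced designs with more than $2m$ points have the same information matrix as the uniform distribution on the circle, so the classical theory does not separate them.

Shifts of $t$ act orthogonally on $x(t)$, so the potential of the uniform distribution is constant. Also $x(t)x(t)^\top$ determines $t$ modulo $2\pi$. By Theorem 4, the uniform distribution is the only optimal random design, for every $n\ge2$.

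Now let $C$ be a continuous covariance function on a compact metric space. Observe a Gaussian process with covariance $C$, in independent standard normal noise, at independent sites $T_i\sim\mu$. The expected information, which is the criterion of maximum entropy sampling [22], is
$$\tfrac12\,\mathsf E_\mu\ln\det\big(I_n+[C(T_i,T_j)]_{i,j}\big).$$
On a finite set we can write $C(s,t)=x(s)^\top x(t)$, and the determinant equals $\det(I+M_n)$. By Theorem 1 and weak continuity, the expected information is concave on all probability measures. In particular, if a compact group acts continuously and transitively and preserves $C$, the invariant measure has constant potential and is optimal for every $n$.

## Appendix

The first lemma is Löwner's theorem [14] applied to $-\varphi'$, with the integral representation integrated once; see [3, Chap. V].

**Lemma 1.** *For $\varphi\in C^2(0,\infty)$, the following are equivalent.*

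*(a) $\varphi\in\mathscr L$.*

*(b) For all $r$ and all $u_1,\dots,u_r>0$, the matrix of divided differences $[(\varphi'(u_i)-\varphi'(u_j))/(u_i-u_j)]$, with $\varphi''(u_i)$ when $u_i=u_j$, is non-positive definite.*

*(c) There are $c_0,c_1\in\mathbb R$, $c_2\ge0$ and a positive measure $\nu$ on $[0,\infty)$ with $\int(1+t)^{-2}\nu(\mathrm dt)<\infty$, such that*
$$\varphi(x)=c_0+c_1x-c_2x^2+\int\Big\{\ln\frac{x+t}{1+t}-\frac{x-1}{1+t}\Big\}\,\nu(\mathrm dt).\tag{10}$$

By monotone convergence, (10) also holds at $x=0$.

**Lemma 2.** *For $B\succ0$, the form $-D^2\ln e_k(B)$ on symmetric matrices is non-negative definite. It is positive definite when $k\ge2$.*

*Proof.* The case $k=1$ is immediate.

For $k=2$, write $e_2(B)=b(B,B)$, where $b(H,H')=\frac12[\mathrm{Tr}H\,\mathrm{Tr}H'-\mathrm{Tr}(HH')]$. The form $b$ is non-degenerate and has exactly one positive direction. Since $b(B,B)>0$, it is negative definite on the $b$-orthogonal complement of $B$. Writing $H=\alpha B+H'$ with $b(B,H')=0$, we find
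$$-D^2\ln e_2(B)[H,H]=2\alpha^2-2\,\frac{b(H',H')}{b(B,B)},$$
which is positive for $H\ne0$.

For $k\ge3$, use $\ln e_k=\ln e_2+\sum_{j=3}^k\ln(e_j/e_{j-1})$. Each ratio $e_j/e_{j-1}$ is a concave symmetric function of positive eigenvalues [15]. It is therefore concave on positive definite matrices [7], and so is its logarithm. ∎

**Lemma 3.** *Let $U$ be a continuous map from $\mathbb R^d$ into the open unit ball of a Euclidean space. Let $\mu_0,\mu_1$ be probability measures that integrate $\ln(1-\|U\|^2)$, and put $\eta=\mu_1-\mu_0$. Then*
$$-\iint\ln\big(1-\langle U(x),U(y)\rangle\big)\,\eta(\mathrm dx)\,\eta(\mathrm dy)=\sum_{m\ge1}\frac1m\Big\|\int U^{\otimes m}\,\mathrm d\eta\Big\|^2.$$
*This vanishes if and only if $U(X)$ has the same law under $\mu_0$ and $\mu_1$.*

*Proof.* Expand $-\ln(1-s)=\sum_ms^m/m$ and use $\langle u,v\rangle^m=\langle u^{\otimes m},v^{\otimes m}\rangle$. The bound $|\langle u,v\rangle|^m\le(\|u\|^{2m}+\|v\|^{2m})/2$ justifies termwise integration. The sum vanishes exactly when the two laws of $U(X)$ have the same moments, and moments determine a law with bounded support. ∎

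**Lemma 4.** *Let $\phi$ be real-valued on non-negative definite matrices. Let $\eta$ be a finitely supported signed measure of mass zero such that*
$$J=\iint\phi(xx^\top+yy^\top)\,\eta(\mathrm dx)\,\eta(\mathrm dy)>0.$$
*Put $\bar\mu=(1-\gamma|\eta|(\mathbb R^d))\,\delta_0+\gamma|\eta|$ and $\mu_\pm=\bar\mu\pm\gamma\eta$. For each $n\ge2$ and all small $\gamma>0$, these are probability measures that violate properties (ii), (iii) and (v) of Theorem 2.*

*Proof.* Since $\bar\mu=\delta_0+O(\gamma)$, we have $\Phi[\eta,\eta,\bar\mu,\dots,\bar\mu]=J+O(\gamma)$. By multilinearity,
$$\begin{aligned}\tfrac12\{\Phi_n(\mu_+)+\Phi_n(\mu_-)\}&=\Phi_n(\bar\mu)+\tbinom n2\gamma^2J+O(\gamma^3),\\ \Phi[\mu_+,\mu_-,\bar\mu,\dots,\bar\mu]&=\Phi_n(\bar\mu)-\gamma^2J+O(\gamma^3).\end{aligned}$$
These contradict (ii) and (iii), respectively.

For (v), let $\mathscr X$ be the support of $\bar\mu$ and take $c=P_{\bar\mu}$. Then $\bar\mu$ satisfies the hypothesis of (v). The cost is linear in the measure, so by the first identity one of $\mu_\pm$ has a larger penalised value than $\bar\mu$. ∎
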